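\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\texttt{SAROS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Learning over Biased but Aligned Blocks of Items:\\ Optimal Convergence Rates for Sequential Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SO{} trains a recommender system by taking gradient steps on consecutive blocks of items. Its authors proved that, for a smooth non-convex loss, the squared gradient norm decreases at the rate $\sigma/\sqrt T$ over $T$ blocks, provided that block gradients have mean square error $\sigma^2$ and are on average aligned with the true gradient. We find the optimal rate in this setting. Write $\sigma^2=s^2+\zeta^2$, where $s$ is the noise within a user and $\zeta$ is the bias of a user. For the unchanged algorithm, we show that the bias contributes only $O(T^{-2/3})$. A randomized midpoint step lowers this to $O(T^{-3/4})$, and a variance-reduced variant covers the case $s>\zeta$. Together they reach an $\eps$-stationary point with $O(s\min\{s,\zeta\}\eps^{-4}+\zeta^{2/3}\eps^{-8/3}+s^2\eps^{-2})$ block gradients, in place of $O((s^2+\zeta^2)\eps^{-4})$, for any $\zeta>0$ and all small enough $\eps$. We prove a lower bound that matches up to a constant factor for all algorithms using block gradients.
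\end{abstract}

\section{Introduction}

The algorithm $\SO_b$ of Burashnikova et al.\ \cite{B21,B22} learns a ranking function from implicit feedback. It visits the users in turn and takes one gradient step on each of their blocks of items. A block gradient is in general a biased estimate of the gradient of the expected ranking loss $\calL$. Theorem~1 of \cite{B22} tolerates this bias if the loss is $\beta$-smooth, the mean square error is at most $\sigma^2$, and the mean block gradient of every user is aligned with $\nabla\calL$. For $N$ users with between $b$ and $B$ blocks each, and an initial gap $\Delta$, its bound on the squared gradient norm is of order $\sigma\sqrt{\beta\Delta B}/(b\sqrt N)$. The best general result that we know for aligned gradients \cite{Demidovich} has the same form: it needs of order $\beta\Delta\sigma^2/\eps^4$ blocks to guarantee $\E\|\nabla\calL\|^2\le\eps^2$.

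These analyses treat the bias $\zeta$ of a user and the noise $s$ within a user alike, through $\sigma^2=s^2+\zeta^2$. We show that the two have very different costs. For $\zeta>0$ and all small enough $\eps$, the number of block gradients that is necessary and sufficient is, up to a factor depending only on the alignment constant,
\begin{equation}\label{eq:Qstar}
Q^\star=\frac{\beta\Delta\,s\min\{s,\zeta\}}{\eps^4}+\frac{\beta\Delta\,\zeta^{2/3}}{\eps^{8/3}}+\frac{s^2}{\eps^2}.
\end{equation}
Thus the coefficient $s^2+\zeta^2$ of $\eps^{-4}$ is replaced by $s\min\{s,\zeta\}$, which is much smaller whenever one source of error dominates the other. When all the error comes from the users' biases ($s=0$), the rate $N^{-1/2}$ becomes $N^{-2/3}$ for $\SO_b$ itself and $N^{-3/4}$ for a randomized variant. These two exponents are optimal for deterministic and for randomized queries, respectively. When $s$ and $\zeta$ are both positive, no algorithm improves the exponent $1/2$.

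The upper bounds come from a descent inequality centered on the flow of the biased mean gradient. The lower bounds come from smooth losses for which one must integrate this flow to locate a stationary point of $\calL$.

\section{Framework and Problem Setting}

\subsection{Learning Objective}

We use the model of \cite{B22}. A user $u$ has preferred items $\mathcal I_u^+$ and non-preferred items $\mathcal I_u^-$. With weights $\omega$, a pair of such items incurs a loss $\ell_{u,i,i'}(\omega)$. The target is
\[
\calL(\omega)=\E_u\bigg[\frac1{|\mathcal I_u^+||\mathcal I_u^-|}\sum_{i\in\mathcal I_u^+}\sum_{i'\in\mathcal I_u^-}\ell_{u,i,i'}(\omega)\bigg].
\]
The history of each user is cut into blocks, each made of a run of non-preferred items and then a run of preferred ones. We number the blocks of all users $t=0,1,\dots$ in order of arrival, and write $f_t$ for the average of $\ell_{u,i,i'}$ over the pairs inside block $t$. Pairs that straddle two blocks count in $\calL$ but in no $f_t$. So block gradients can be biased even after averaging over users.

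Norms are Euclidean, and $\beta$-smooth means having a $\beta$-Lipschitz gradient. If $\ell$ is $\beta$-smooth, as in Theorem~1 of \cite{B22}, then so are $\calL$ and every $f_t$.

\subsection{Algorithm \SO{} and Two Variants}

As in that theorem, every user has between $b$ and $B$ blocks, so the thresholds of $\SO_b$ never cancel an update. The algorithm is then
\begin{equation}\label{eq:euler}
\omega_{t+1}=\omega_t-\eta\nabla f_t(\omega_t).
\end{equation}

Our first variant, $\SO_r$, evaluates the same block a second time, at a random point of the step:
\begin{equation}\label{eq:mid}
\tilde\omega_t=\omega_t-U_t\,\eta\nabla f_t(\omega_t),\qquad
\omega_{t+1}=\omega_t-\eta\nabla f_t(\tilde\omega_t).
\end{equation}
Here $U_t$ is a fresh uniform variable on $[0,1]$. This is the randomized midpoint rule, known from differential equations \cite{Stengle,Daun,KruseWu} and from sampling \cite{ShenLee}.

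The second variant, $\SO_v$, applies the recursive estimator of SARAH and SPIDER \cite{SARAH,SPIDER} to a shuffled buffer. An epoch stores the next $3m$ blocks and puts them in a uniformly random order $f^{(1)},\dots,f^{(3m)}$. From the current weights $x_0$, it sets $v_0=\frac1m\sum_{j\le m}\nabla f^{(j)}(x_0)$ and computes $x_1,\dots,x_m$ by
\begin{equation}\label{eq:vr}
x_{k+1}=x_k-\eta v_k,\qquad
v_{k+1}=v_k+\nabla f^{(m+k+1)}(x_{k+1})-\nabla f^{(m+k+1)}(x_k).
\end{equation}
The next epoch starts from $x_m$. Each epoch uses at most $3m$ gradients.

\subsection{Convergence Analysis}

Let $(\calF_t)$ be a filtration such that $\calF_t$ contains the blocks and coin tosses before step $t$, and the user who produces block $t$. The mean block gradient is $g_t(\omega)=\E[\nabla f_t(\omega)\mid\calF_t]$.

\begin{assumption}\label{ass:1}
The functions $\calL$ and $f_t$ are $\beta$-smooth, and $\calL(\omega_0)-\inf\calL\le\Delta$. There are $s,\zeta\ge0$ and $\alpha\in(0,1]$ such that almost surely, for all $t$ and $\omega$,
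\begin{enumerate}
\item $\E[\|\nabla f_t(\omega)-g_t(\omega)\|^2\mid\calF_t]\le s^2$ and $\|g_t(\omega)-\nabla\calL(\omega)\|\le\zeta$;
\item $\langle\nabla\calL(\omega),g_t(\omega)\rangle\ge\alpha\|\nabla\calL(\omega)\|^2$.
\end{enumerate}
\end{assumption}

The first item is the bias--variance decomposition of the error in \cite{B22}, and we put $\sigma^2=s^2+\zeta^2$. The proofs of Theorems~\ref{thm:b} and~\ref{thm:r} need it only in mean square at the iterates, which is the form used there.

The second item is the pseudogradient condition, which goes back to \cite{PT}. It follows, with $\alpha=1-a^2$, from the two-sided condition
\begin{equation}\label{eq:two}
|\langle\nabla\calL(\omega),g_t(\omega)-\nabla\calL(\omega)\rangle|\le a^2\|\nabla\calL(\omega)\|^2
\end{equation}
that \cite{B22} imposes with $a<1/2$. That paper writes \eqref{eq:two} at the iterates of a randomly initialized run. We take it as a property of the data, valid at every $\omega$, as in \cite{Demidovich}, and our proofs do use it away from the iterates. Assumption~\ref{ass:1} asks for no independence between users or between blocks.

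The usual descent inequality contains a term $\beta\eta^2\|g_t\|^2$, which is how the bias enters the earlier bounds. But an exact step along the flow of $-g_t$ decreases $\calL$ however large $g_t$ is. The next lemma charges only for the deviation from this flow. Its starting point \eqref{eq:action} is the comparison of a potential with an action functional, familiar from Freidlin--Wentzell theory \cite{FW}.

\begin{lemma}\label{lem:flow}
Let $\calL$ be $\beta$-smooth, and let $g$ be a $\beta$-Lipschitz vector field with $\langle\nabla\calL,g\rangle\ge\alpha\|\nabla\calL\|^2$ everywhere. Let $0<\eta\le\alpha/(16\beta)$, and let $X_r$ solve $\dot X_r=-g(X_r)$, $X_0=\omega$. Then
\begin{equation}\label{eq:local}
\|X_r-\omega+rg(\omega)\|\le\beta r^2\|g(\omega)\|\qquad(0\le r\le\eta),
\end{equation}
and every square integrable random vector $e$ satisfies
\begin{equation}\label{eq:descent}
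\E\calL(X_\eta+e)\le\calL(\omega)-\frac{3\alpha\eta}{16}\|\nabla\calL(\omega)\|^2+\frac4{\alpha\eta}\|\E e\|^2+2\beta\,\E\|e\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's inequality, $\|X_r-\omega\|\le\beta^{-1}(\exp(\beta r)-1)\|g(\omega)\|\le2r\|g(\omega)\|$. Hence $\|g(X_r)-g(\omega)\|\le2\beta r\|g(\omega)\|$, and integration gives \eqref{eq:local}.

Along any $C^1$ path $Y_r$, alignment gives
\begin{equation}\label{eq:action}
\frac{d}{dr}\calL(Y_r)\le\langle\nabla\calL(Y_r),\dot Y_r+g(Y_r)\rangle-\alpha\|\nabla\calL(Y_r)\|^2\le\frac1{4\alpha}\|\dot Y_r+g(Y_r)\|^2.
\end{equation}
Put $G=\nabla\calL(\omega)$ and choose $Y_r=X_r+e-\alpha(\eta-r)G$, which ends at $X_\eta+e$. The vector $\dot Y_r+g(Y_r)=\alpha G+g(Y_r)-g(X_r)$ has norm at most $\frac{17}{16}\alpha\|G\|+\beta\|e\|$. Therefore
\[
\calL(X_\eta+e)\le\calL(Y_0)+\frac{289}{512}\alpha\eta\|G\|^2+\frac{\beta^2\eta}{2\alpha}\|e\|^2.
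\]
Since $Y_0=\omega+e-\alpha\eta G$, smoothness gives
\[
\calL(Y_0)\le\calL(\omega)+\langle G,e\rangle-\alpha\eta\|G\|^2+\beta\|e\|^2+\beta\alpha^2\eta^2\|G\|^2.
\]
Adding the two inequalities and using $\beta\eta\le\alpha/16$, we obtain
\[
\calL(X_\eta+e)\le\calL(\omega)-\frac{\alpha\eta}4\|G\|^2+\langle G,e\rangle+2\beta\|e\|^2.
\]
To finish, take expectations and use $\langle G,\E e\rangle\le\frac{\alpha\eta}{16}\|G\|^2+\frac4{\alpha\eta}\|\E e\|^2$.
\end{proof}

We apply the lemma first to the original algorithm.

\begin{theorem}\label{thm:b}
Under Assumption~\ref{ass:1}, $\SO_b$ with $\eta\le\alpha/(16\beta)$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla\calL(\omega_t)\|^2\le\frac{8\Delta}{\alpha\eta T}+\frac{16\beta\eta s^2}{\alpha}+\frac{80\beta^2\eta^2\zeta^2}{\alpha^2}.
\]
In particular, for $\eta=\min\big\{\frac\alpha{16\beta},(\frac{\Delta}{\beta s^2T})^{1/2},(\frac{\alpha\Delta}{\beta^2\zeta^2T})^{1/3}\big\}$ the right side is
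\[
O\bigg(\frac{\beta\Delta}{\alpha^2T}+\frac s\alpha\sqrt{\frac{\beta\Delta}T}+\Big(\frac{\beta\Delta\zeta}{\alpha^2T}\Big)^{2/3}\bigg).
\]
\end{theorem}

\begin{proof}
Condition on $\calF_t$. The field $g_t$ is $\beta$-Lipschitz, being an average of such fields. Apply Lemma~\ref{lem:flow} to $g_t$, with $\omega=\omega_t$ and $e=\omega_{t+1}-X_\eta$. Write $G=\nabla\calL(\omega_t)$, $\bar G=g_t(\omega_t)$ and $\xi=\nabla f_t(\omega_t)-\bar G$. Then $e=(\omega_t-\eta\bar G-X_\eta)-\eta\xi$, so \eqref{eq:local} gives
\[
\|\E e\|\le\beta\eta^2\|\bar G\|,\qquad\E\|e\|^2\le\|\E e\|^2+\eta^2s^2.
\]
The last two terms of \eqref{eq:descent} thus sum to at most $5\beta^2\eta^3\|\bar G\|^2/\alpha+2\beta\eta^2s^2$. We have $\|\bar G\|^2\le2\|G\|^2+2\zeta^2$ and $10\beta^2\eta^2/\alpha\le\alpha/16$, so
\[
\E[\calL(\omega_{t+1})\mid\calF_t]\le\calL(\omega_t)-\frac{\alpha\eta}8\|G\|^2+2\beta\eta^2s^2+\frac{10\beta^2\eta^3\zeta^2}\alpha.
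\]
Take expectations, sum over $t<T$, and divide by $\alpha\eta T/8$.
\end{proof}

To compare with \cite{B22}, take $T=bN$, a number of blocks that the first $N$ users always supply. The term in $N^{-1/2}$ no longer contains $\zeta$. The remaining cost of the bias comes from the mean of $e$, which the random midpoint makes smaller.

\begin{theorem}\label{thm:r}
Under Assumption~\ref{ass:1}, $\SO_r$ with $\eta\le\alpha/(16\beta)$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla\calL(\omega_t)\|^2\le\frac{8\Delta}{\alpha\eta T}+\frac{40\beta\eta s^2}{\alpha}+\frac{272\beta^3\eta^3\zeta^2}{\alpha}.
\]
In particular, for $\eta=\min\big\{\frac\alpha{16\beta},(\frac{\Delta}{\beta s^2T})^{1/2},(\frac{\Delta}{\beta^3\zeta^2T})^{1/4}\big\}$ the right side is
\[
O\bigg(\frac{\beta\Delta}{\alpha^2T}+\frac s\alpha\sqrt{\frac{\beta\Delta}T}+\frac{\sqrt\zeta}\alpha\Big(\frac{\beta\Delta}{T}\Big)^{3/4}\bigg).
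\]
\end{theorem}

\begin{proof}
Keep the conditioning and notation of the previous proof. Since $U_t$ is independent of $f_t$,
\[
\eta\,\E\nabla f_t(X_{U_t\eta})=\int_0^\eta g_t(X_r)\,dr=\omega_t-X_\eta.
\]
Hence $\E e=\eta\,\E[\nabla f_t(X_{U_t\eta})-\nabla f_t(\tilde\omega_t)]$. By \eqref{eq:local}, $\|X_{U_t\eta}-\tilde\omega_t\|\le\beta U_t^2\eta^2\|\bar G\|+U_t\eta\|\xi\|$. It follows that $\|\E e\|\le\frac13\beta^2\eta^3\|\bar G\|+\frac12\beta\eta^2s$, and so
\[
\frac4{\alpha\eta}\|\E e\|^2\le\frac1{16}\beta^3\eta^4\|\bar G\|^2+\frac18\beta\eta^2s^2.
\]
Next, $e=(\omega_t-\eta\bar G-X_\eta)-\eta\xi-\eta(\nabla f_t(\tilde\omega_t)-\nabla f_t(\omega_t))$. This gives $\|e\|\le2\beta\eta^2\|\bar G\|+\frac{17}{16}\eta\|\xi\|$, and so
\[
2\beta\,\E\|e\|^2\le16\beta^3\eta^4\|\bar G\|^2+\frac{289}{64}\beta\eta^2s^2.
\]
The two bounds sum to at most $34\beta^3\eta^4(\|G\|^2+\zeta^2)+5\beta\eta^2s^2$. As $34\beta^3\eta^3\le\alpha/16$, inequality \eqref{eq:descent} yields
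\[
\E[\calL(\omega_{t+1})\mid\calF_t]\le\calL(\omega_t)-\frac{\alpha\eta}8\|G\|^2+5\beta\eta^2s^2+34\beta^3\eta^4\zeta^2.
\]
Summing as before completes the proof.
\end{proof}

When $s>\zeta$, the noise term can also be reduced. For this step only, we assume that the blocks are independent given the users.

\begin{assumption}\label{ass:2}
The whole sequence of users is contained in $\calF_0$. Given $\calF_0$, the losses $f_t$ are independent, and $g_t=\E[\nabla f_t\mid\calF_0]$.
\end{assumption}

A recursive estimator combines gradients of different users at different points, and such a combination need not be aligned. Shuffling solves this problem: the estimator then tracks the mean gradient of the blocks still unused in the buffer, which is aligned.

\begin{theorem}\label{thm:v}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, run $J$ epochs of $\SO_v$ with $\beta\eta\sqrt m\le\alpha/54$. Let $\hat\omega$ be drawn uniformly from the points $x_0,\dots,x_{m-1}$ of all epochs. Then
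\[
\E\|\nabla\calL(\hat\omega)\|^2\le\frac{8\Delta}{\alpha\eta mJ}+\frac{1440\beta^2\eta^2m\zeta^2}{\alpha^2}+\frac{1760\sigma^2}{\alpha^2m}.
\]
\end{theorem}

\begin{proof}
Fix an epoch, and condition on $\calF_0$ and on the earlier epochs. Let $g^{(j)}$ be the mean gradient of the block placed in position $j$, and set $\bar g_j=\frac1{3m-j}\sum_{l>j}g^{(l)}$. Each $\bar g_j$ is $\beta$-Lipschitz, is aligned with constant $\alpha$, and is within $\zeta$ of $\nabla\calL$.

Let $\mathcal H_j$ be generated by the indices and losses in the first $j$ positions. Then $\bar g_j$ is $\mathcal H_j$-measurable. Given $\mathcal H_j$, both $\nabla f^{(j+1)}$ and $g^{(j+1)}$ have mean $\bar g_j$. So for $j<2m$ the difference
\[
\bar g_{j+1}-\bar g_j=\frac{\bar g_j-g^{(j+1)}}{3m-j-1}
\]
has conditional mean zero and norm at most $2\zeta/m$ at every point.

Put $D_k=v_k-\bar g_{m+k}(x_k)$. At the start of the epoch,
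\[
D_0=\frac1m\sum_{j\le m}\big(\nabla f^{(j)}-g^{(j)}\big)(x_0)+\frac32\Big(\frac1m\sum_{j\le m}g^{(j)}-\bar g_0\Big)(x_0).
\]
Given the permutation, the first sum has independent centered terms. The last bracket is the error of a mean sampled without replacement from a population of variance at most $\zeta^2$. Hence $\E\|D_0\|^2\le(s^2+\frac94\zeta^2)/m$.

For $j=m+k$, the points $x_k$ and $x_{k+1}$ are $\mathcal H_j$-measurable, and
\[
D_{k+1}-D_k=(\nabla f^{(j+1)}-\bar g_j)(x_{k+1})-(\nabla f^{(j+1)}-\bar g_j)(x_k)-(\bar g_{j+1}-\bar g_j)(x_{k+1}).
\]
This is a martingale difference with conditional second moment at most $2\beta^2\eta^2\|v_k\|^2+8\zeta^2/m^2$.

Let $\mathsf D$, $\mathsf A$ and $\mathsf G$ be the averages over $k<m$ of $\E\|D_k\|^2$, $\E\|\bar g_{m+k}(x_k)\|^2$ and $\E\|\nabla\calL(x_k)\|^2$. With $q=\beta^2\eta^2m\le1/8$, we get $\mathsf D\le11\sigma^2/m+4q(\mathsf D+\mathsf A)$, and therefore $\mathsf D\le22\sigma^2/m+8q\mathsf A$.

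Now apply Lemma~\ref{lem:flow} for each outcome separately, with the field $\bar g_{m+k}$, the point $x_k$, and the fixed vector $e=x_{k+1}-X_\eta$. Since $\|e\|\le\beta\eta^2\|\bar g_{m+k}(x_k)\|+\eta\|D_k\|$, averaging over $k$ gives
\[
\frac{\E\calL(x_m)-\calL(x_0)}{\eta m}\le-\frac{3\alpha}{16}\mathsf G+\frac{10}\alpha(q\mathsf A+\mathsf D)\le-\frac\alpha8\mathsf G+\frac{180q\zeta^2}\alpha+\frac{220\sigma^2}{\alpha m}.
\]
The last step uses $\mathsf A\le2\mathsf G+2\zeta^2$ and $180q\le\alpha^2/16$. Summing over the epochs proves the claim.
\end{proof}

\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, a point with $\E\|\nabla\calL(\hat\omega)\|^2\le\eps^2$ can be found with
\[
O_\alpha\bigg(1+\frac{s^2}{\eps^2}+\frac{\beta\Delta}{\eps^2}\Big[1+\frac s\eps+\Big(\frac\zeta\eps\Big)^{2/3}+\frac{s\min\{s,\zeta\}}{\eps^2}\Big]\bigg)
\]
blocks and block gradients. This is $O_\alpha(Q^\star)$ when $\eps\le\min\{\zeta,\sqrt{\beta\Delta}\}$. Assumption~\ref{ass:2} is not needed if $s\le\zeta$.
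\end{corollary}

\begin{proof}
Let $c$ be small and $C$ large in terms of $\alpha$. If $s\le\zeta$, use Theorem~\ref{thm:r} with $\beta\eta=c\min\{1,\eps^2/s^2,(\eps/\zeta)^{2/3}\}$ and $T=\lceil C\Delta/(\eta\eps^2)\rceil$, and return a uniformly drawn iterate.

If $s>\zeta$, use Theorem~\ref{thm:v} with $m=\lceil C\sigma^2/\eps^2\rceil$, $\beta\eta\sqrt m=c\eps/(\zeta+\eps)$ and $J=\lceil C\Delta/(\eta m\eps^2)\rceil$. The cost $3mJ$ is $O_\alpha(m+\beta\Delta\eps^{-2}(1+s/\eps)(1+\zeta/\eps))$, as required.

Finally, if $\eps\le\zeta$, then $1\le(\zeta/\eps)^{2/3}$ and $s/\eps\le1+s\min\{s,\zeta\}/\eps^2$.
\end{proof}

\section{Worst-Case Setup and Results}

We now show that Corollary~\ref{cor:upper} is optimal, even under the two-sided condition \eqref{eq:two} with an arbitrarily small $a>0$.

\paragraph{Hard Instances.}
The weights are $\omega=(\tau,y_0,\dots,y_{d-1})$, with $\tau\in\bR$ and $y_i\in\bR^k$, and the initial point is $0$. The bias drives $\tau$ forward like a clock. While the clock is in the \emph{window} $[i,i+1)$ modulo $d$, a small force $h_i$ displaces $y_i$, and the flow then amplifies this displacement. The loss $\calL$ is minimized on a trajectory of the flow. So a nearly stationary point must reflect the forces in most windows, whereas a gradient of the block loss reveals the force at only one instant.

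Fix a smooth even function $\chi:\bR\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. Given integers $n,k,d\ge1$ and $\nu\in\{1,n\}$, call $h=(h_i)_{0\le i<d}$ \emph{admissible} if each $h_i:\bR\to\bR^k$ is smooth, is $d$-periodic, vanishes outside window $i$, has no coordinate $h_{ij}$ that changes sign, and satisfies
\[
\|h_i\|\le1/n,\qquad\|\dot h_i\|\le1,\qquad\|\ddot h_i\|\le\nu.
\]
Put $M_{ij}=\int_0^dh_{ij}$. In the next lemma and its proof, $c$ and $C$ are positive absolute constants. In particular, they do not depend on $K$.

\begin{lemma}\label{lem:hard}
For every $a\in(0,1)$ there is $K\ge1$ with the following property. Let $6^4\le d\le n^4/K^8$ and $\psi(y)=\chi(\nu\|y\|/(2K))\,y$. There is a function $f^\circ$ such that, for every admissible $h$, the loss
\[
f^h(\tau,y)=f^\circ(\tau,y)-\sum_i\langle h_i(\tau),\psi(y_i)\rangle
\]
and some function $\calL^h$ with minimum $0$ satisfy, everywhere:
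\begin{enumerate}
\item[(a)] $f^\circ$, $f^h$ and $\calL^h$ are $CK$-smooth, and $\|\nabla f^h-\nabla\calL^h\|\le CK$;
\item[(b)] $\calL^h(0)\le C\sum_{i,j}M_{ij}^2$ and $\|\nabla\calL^h(\tau,y)\|^2\ge\frac cd\sum_{i,j}M_{ij}^2\,\one\{y_{ij}M_{ij}\le0\}$;
\item[(c)] $|\langle\nabla\calL^h,\nabla f^h-\nabla\calL^h\rangle|\le a^2\|\nabla\calL^h\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K$ large, and put $\Lambda=d^{1/4}\ge6$ and $\rho=K/n$. Then $\rho\Lambda\le1/K$. Let $\one_i$ be the indicator that $\tau$ lies in window $i$.

\medskip\noindent\emph{Step 1: the amplification profile.}
For $|t|\le d/2$, define
\[
R(t)=\chi(t/\Lambda^3)(1+t^2)^{1/3}+(1-\chi(t/\Lambda^3))\Lambda^2,\qquad
w(t)=\begin{cases}(1+|t|)^{-1/3}&\text{if }|t|\le3\Lambda^3,\\ \Lambda^{-2}&\text{otherwise.}\end{cases}
\]
Extend both with period $d$, and set $R_i=R(\tau-i)$ and $w_i=w(\tau-i)$. The extension of $R$ is smooth because $3\Lambda^3\le d/2$. For $|t|\le3\Lambda^3$, $R$ is of order $(1+|t|)^{2/3}$, and $|R^{(j)}|\le C(1+|t|)^{2/3-j}$ for $j\le3$. On the rest of the period $R=\Lambda^2$. Consequently,
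\begin{equation}\label{eq:profile}
\begin{gathered}
1\le R_i\le C\sqrt d,\qquad w_i\le1,\qquad c\le w_iR_i\le C\Lambda,\qquad|R_i^{(j)}|\le Cw_i^jR_i^{1-j}\quad(j=1,2,3),\\
\sum_iw_i^2\le C\Lambda,\qquad c\le\int_0^dR_i^{-2}\le C,\qquad R_i\le2\text{ and }w_i\ge\tfrac12\text{ on window }i.
\end{gathered}
\end{equation}
The function $\lambda_i=\dot R_i/R_i-R_i^{-2}$ therefore satisfies $|\dot\lambda_i|\le Cw_i^2/R_i^2$ and $|\ddot\lambda_i|\le Cw_i^3/R_i^3$.

\medskip\noindent\emph{Step 2: the hidden trajectory.}
The trajectory will be $y_i=R_i\mu_i(\tau)$, and the clock will move along it at speed $1+\kappa(\tau)$. We need $d$-periodic solutions of
\begin{align}
(1+\kappa)R_i\dot\mu_i&=h_i-(R_i^{-1}+\kappa\dot R_i)\mu_i,\label{eq:mu}\\
\kappa&=\sum_i\Big(\tfrac12\dot\lambda_iR_i^2\|\mu_i\|^2+R_i\langle\dot h_i,\mu_i\rangle\Big).\label{eq:kappa}
\end{align}
Let $\mathcal K$ be the set of continuous $d$-periodic $\kappa$ with $|\kappa|\le c_0/\Lambda$. By \eqref{eq:profile}, a small absolute $c_0$ ensures $|\kappa|\le\frac12$ and $|\kappa R_i\dot R_i|\le\frac12$ on $\mathcal K$. For $\kappa\in\mathcal K$, equation \eqref{eq:mu} is linear, with decay rate
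\[
\gamma_i=\frac{1+\kappa R_i\dot R_i}{(1+\kappa)R_i^2}\in\Big[\frac1{3R_i^2},\frac3{R_i^2}\Big].
\]
Its unique periodic solution is
\[
\mu_i(\tau)=\frac1{1-\exp(-\int_0^d\gamma_i)}\int_{\tau-d}^\tau\exp\Big(-\int_t^\tau\gamma_i\Big)\frac{h_i(t)}{(1+\kappa(t))R_i(t)}\,dt.
\]
By \eqref{eq:profile}, the total weight multiplying $h_i(t)$ lies in $[c,C]$ on window $i$. Since $h_{ij}$ has constant sign,
\begin{equation}\label{eq:sign}
\mu_{ij}(\tau)\text{ lies between }cM_{ij}\text{ and }CM_{ij}\text{ for every }\tau.
\end{equation}
Thus $\|\mu_i\|\le C/n$, and \eqref{eq:mu} gives $\|\dot\mu_i\|\le C/(nR_i^2)$.

The right side of \eqref{eq:kappa} is then at most $C(\Lambda/n^2+1/n)\le C/n\le c_0/\Lambda$ in absolute value, because $\Lambda/n\le K^{-2}$. It is a $C^1$ function of $\tau$, and since $\|\ddot h_i\|\le n$, its derivative is bounded by $C\sum_i(w_i^2/n^2+\one_i)\le C$. It also depends continuously on $\kappa$ in the uniform norm. By the Arzel\`a--Ascoli theorem, it therefore defines a continuous map from the closed convex set $\mathcal K$ into a compact subset of $\mathcal K$. Schauder's theorem gives a fixed point, which solves \eqref{eq:mu} and \eqref{eq:kappa} with $|\dot\kappa|\le C$.

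For this solution $|\dot\gamma_i|\le Cw_i^2$. Differentiating $\dot\mu_i=-\gamma_i\mu_i+h_i/((1+\kappa)R_i)$ and collecting our bounds, we have
\begin{equation}\label{eq:mubounds}
\|\mu_i\|\le\frac{C\rho}K\le\frac\rho2,\qquad\|\dot\mu_i\|\le\frac{C\rho}{R_i^2},\qquad\|\ddot\mu_i\|\le C(\rho w_i^2+\one_i),\qquad|\kappa|\le C\rho.
\end{equation}

\medskip\noindent\emph{Step 3: the losses, and proof of (a).}
Define $W$ on $[0,\infty)$ by $W(0)=0$ and
\[
W'(x)=\begin{cases}\max\{x-1,0\}&\text{if }x\le2,\\ 2x-3+12(x-2)(3-x)&\text{if }2\le x\le3,\\ x&\text{if }x\ge3.\end{cases}
\]
Then $W'$ is Lipschitz, $W'(x)\ge x/2$ for $x\ge2$, and $W(x)=x^2/2$ for $x\ge3$. So $\tilde W=2W-xW'$ is Lipschitz, is supported in $[1,3]$, and satisfies $|\tilde W|\le CW'$. With $z_i=y_i/R_i$, put
\begin{align*}
P_i&=\tfrac12\|z_i-\mu_i\|^2\chi(\|z_i\|/\rho),&V_i&=K\rho^2R_i^2\,W(\|z_i\|/\rho),\\
S_i&=\tfrac12(1-R_i\dot R_i)\|z_i\|^2\chi(\|z_i\|/\rho),&F_i&=\langle h_i,\psi(y_i)\rangle,
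\end{align*}
and define
\[
\calL^h=\sum_i(P_i+V_i),\qquad f^\circ=-\tau+\sum_i(S_i+V_i).
\]
The function $f^\circ$ does not depend on $h$. The function $\calL^h$ is nonnegative and vanishes at $y^*(\tau)=(R_i\mu_i)_i$.

Write $\partial$ for the derivative in $\tau$ at fixed $y$, and $\nabla_i$ for the gradient in $y_i$. Up to an absolute factor, the derivatives are bounded as follows. For the second derivatives of $V_i$, whose gradient is locally Lipschitz, the bounds hold almost everywhere.
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
&\nabla_i&\partial&\nabla_i^2&\partial\nabla_i&\partial^2\\\hline
P_i,\ S_i&\rho w_i&\rho^2w_i^2&1&\rho w_i^2/R_i&\rho^2w_i^2+\one_i\\
F_i&\rho\one_i&K\one_i&1&\one_i&K\one_i\\
V_i&&\rho w_i\|\nabla_iV_i\|&K&K\rho w_i&K\rho^2w_i^2
\end{array}
\end{equation}

For the first row, let $\Theta(x,x')=\frac12\|x-x'\|^2\chi(\|x\|)$, so that $P_i=\rho^2\Theta(z_i/\rho,\mu_i/\rho)$ and $S_i=\rho^2(1-R_i\dot R_i)\Theta(z_i/\rho,0)$. The function $\Theta$ vanishes for $\|x\|\ge3$, and its derivatives up to order two are bounded for $\|x'\|\le\frac12$. So $|P_i|$ and $|S_i|$ are at most $C\rho^2w_iR_i$. By \eqref{eq:profile} and \eqref{eq:mubounds}, each $\nabla_i$ multiplies this bound by $C/(\rho R_i)$, and each $\partial$ multiplies it by $Cw_i/R_i$. The one exception is the term of $\partial^2P_i$ containing $\ddot\mu_i$, which is at most $C\rho\|\ddot\mu_i\|$.

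The second row follows from admissibility and from $\|\psi\|\le CK/\nu$, $\|D\psi\|\le C$ and $\|D^2\psi\|\le C\nu/K$. The third follows from
\[
\nabla_iV_i=K\rho R_i\,W'(\|z_i\|/\rho)\frac{z_i}{\|z_i\|},\qquad\partial V_i=K\rho^2R_i\dot R_i\,\tilde W(\|z_i\|/\rho).
\]

Each of the three Hessians in (a) is block diagonal in $y$, with one more row and column for $\tau$. Since $\sum_i(\rho^2w_i^2+\one_i)\le C$, the bounds \eqref{eq:table} show that its norm is at most $CK$. The terms $V_i$ cancel in $f^h-\calL^h$, so the first two columns give $\|\nabla f^h-\nabla\calL^h\|\le CK$. This proves (a).

\medskip\noindent\emph{Step 4: proof of (b).}
Put $p_i=\nabla_i\calL^h$, $p=(p_i)_i$, $e_i=(z_i-\mu_i)/R_i$ and $v_i=\nabla_iV_i$. Call $i$ \emph{inner} if $\|z_i\|\le2\rho$, and \emph{outer} otherwise.

If $i$ is inner, then $p_i=e_i+v_i$. The vector $v_i$ is a nonnegative multiple of $z_i$, and it is nonzero only if $\|z_i\|>\rho\ge2\|\mu_i\|$. Hence $\langle e_i,v_i\rangle\ge0$.

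If $i$ is outer, then $\|v_i\|\ge KR_i\|z_i\|/2\ge K\rho$, while $\|\nabla_iP_i\|\le C\rho$ and $\|e_i\|\le2\|z_i\|$. For large $K$, the two cases give
\begin{equation}\label{eq:p}
\|e_i\|\le\|p_i\|\ \text{ and }\ \|v_i\|\le2\|p_i\|\ \text{ for all }i,\qquad\|p_i\|\ge K\rho/2\ \text{ for outer }i.
\end{equation}
Therefore $\|\nabla\calL^h\|^2\ge\sum_i\|e_i\|^2\ge\frac cd\sum_{i,j}(z_{ij}-\mu_{ij})^2$. Also $\calL^h(0)=\frac12\sum_i\|\mu_i(0)\|^2$. Both parts of (b) now follow from \eqref{eq:sign}.

\medskip\noindent\emph{Step 5: proof of (c).}
We decompose
\begin{equation}\label{eq:split}
\langle\nabla\calL^h,\nabla f^h-\nabla\calL^h\rangle=\partial\calL^h\cdot(\partial f^h+1+\kappa-\partial\calL^h)+\sum_iE_i,
\end{equation}
where $E_i=\langle p_i,\nabla_if^h-p_i\rangle-(1+\kappa)\,\partial(P_i+V_i)$.

We begin with the first term. For inner $i$ we have $\partial P_i=-\langle e_i,\dot R_iz_i+R_i\dot\mu_i\rangle$, which is at most $C\rho w_i\|e_i\|$ in absolute value. For outer $i$ we have $|\partial P_i|\le C\rho^2w_i^2$. With \eqref{eq:table} and \eqref{eq:p}, this gives in both cases
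\begin{equation}\label{eq:dL}
|\partial(P_i+V_i)|\le C\rho w_i\|p_i\|,\qquad\text{and hence}\qquad|\partial\calL^h|\le C\rho\sqrt\Lambda\,\|p\|.
\end{equation}
Near $(\tau,y^*(\tau))$ we have $S_i=-\frac12\lambda_i\|y_i\|^2$, $V_i=0$ and $F_i=\langle h_i,y_i\rangle$. So \eqref{eq:kappa} says that $\partial f^h(\tau,y^*)=-(1+\kappa)$. Using $\|y_i-y_i^*\|=R_i^2\|e_i\|$, the bounds \eqref{eq:table}, and $\rho w_iR_i\le C$, we get
\[
|\partial f^h+1+\kappa|\le\sum_i\Big(C\big(\rho w_i^2R_i+\one_i\big)\|e_i\|+|\partial V_i|\Big)\le C\sum_iw_i\|p_i\|\le C\sqrt\Lambda\,\|p\|.
\]
The first term of \eqref{eq:split} is thus at most $C\rho\Lambda\|p\|^2\le C\|p\|^2/K$ in absolute value.

For outer $i$, the bounds \eqref{eq:table} give $\|\nabla_if^h-p_i\|\le C\rho$. By \eqref{eq:dL} and \eqref{eq:p}, $|E_i|\le C\rho\|p_i\|\le C\|p_i\|^2/K$.

For inner $i$, we compute $E_i$ exactly. Here $\nabla_iF_i=h_i$, because $\|y_i\|\le4\rho\le4K/\nu$ on window $i$. Put $r_i=\mu_i/R_i-h_i$. Then
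\begin{align*}
\nabla_if^h-p_i&=r_i-\dot R_iz_i,\\
-(1+\kappa)\,\partial P_i&=\langle e_i,\dot R_iz_i-r_i\rangle+\kappa R_i\dot R_i\|e_i\|^2,\\
\partial V_i&=\frac{\dot R_i}{KR_i}\|v_i\|^2-\dot R_i\langle v_i,z_i\rangle.
\end{align*}
The second line uses \eqref{eq:mu}, and the third uses $V_i=\|v_i\|^2/(2K)$, which holds for inner $i$. Substituting $p_i=e_i+v_i$, we obtain
\[
E_i=\langle v_i,r_i+\kappa\dot R_iz_i\rangle+\kappa R_i\dot R_i\|e_i\|^2-(1+\kappa)\frac{\dot R_i}{KR_i}\|v_i\|^2.
\]
We have $|\kappa R_i\dot R_i|\le C\rho\Lambda\le C/K$. If $v_i\ne0$, then $\rho\le2R_i\|e_i\|$, and so $\|z_i\|\le4R_i\|e_i\|$ and $\|r_i\|\le C\rho/(KR_i)\le C\|e_i\|/K$. By \eqref{eq:p}, again $|E_i|\le C\|p_i\|^2/K$.

Altogether, \eqref{eq:split} is at most $C\|\nabla\calL^h\|^2/K$ in absolute value. Taking $K\ge C/a^2$ proves (c).
\end{proof}

\paragraph{Compared Approaches.}
The closest earlier guarantees are the following.
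\begin{itemize}
\item \emph{Aligned gradients.} Besides \cite{B21,B22}, the Biased ABC analysis \cite{Demidovich} covers Assumption~\ref{ass:1} and gives $O_\alpha(\beta\Delta(\eps^{-2}+\sigma^2\eps^{-4}))$. It does not assume, or use, that the estimator is Lipschitz. The analysis in \cite{BCN} also requires $\|g_t\|=O(\|\nabla\calL\|)$, which excludes a persistent bias orthogonal to the gradient. See \cite{DFMW} for a survey of stochastic approximation with general mean fields.
\item \emph{Bounded bias without alignment.} Here the guarantee for the squared gradient norm stops at a floor of order $\zeta^2$ \cite{AS}. See also \cite{SB} on the limits of biased oracles.
\item \emph{Variance reduction.} For unbiased gradients, SPIDER \cite{SPIDER} needs $O(\eps^{-3})$ gradients, which is optimal under mean-squared smoothness \cite{Arjevani}. Corollary~\ref{cor:upper} recovers this known bound at $\zeta=0$. Theorem~\ref{thm:lower} shows that it cannot be attained for fixed $s,\zeta>0$.
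\item \emph{Sequential federated learning.} Heterogeneity is also a higher-order term in \cite{LiLyu}, for a different reason: the gradients of the clients visited in a round average to the true gradient. We need no such cancellation.
\end{itemize}

\paragraph{Evaluation Setting and Results.}
A query is a pair $(t,\omega)$, and its answer is $f_t(\omega)$ together with $\nabla f_t(\omega)$. An algorithm makes at most $Q$ adaptive queries and returns any point $\hat\omega$. It may use randomness and may return to old blocks. The proof below feeds Lemma~\ref{lem:hard} with two classical devices: the bump functions used in lower bounds for integration and for initial value problems \cite{Bakhvalov,HM}, and Assouad's testing argument \cite{Tsybakov}.

\begin{theorem}\label{thm:lower}
For every $a\in(0,1)$ there are $c_a,C_a>0$ such that the following holds. Let $s\ge0$ and
\begin{equation}\label{eq:range}
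C_a\le\beta\Delta/\eps^2\le(\zeta/\eps)^{8/3}.
\end{equation}
Suppose that an algorithm with $Q$ queries achieves $\E\|\nabla\calL(\hat\omega)\|^2\le\eps^2$, in every dimension, on all instances with i.i.d.\ blocks that satisfy \eqref{eq:two} and Assumption~\ref{ass:1} with $\alpha=1-a^2$. Then $Q\ge c_aQ^\star$. If its queries are chosen deterministically, then also $Q\ge c_a\beta\Delta\zeta/\eps^3$, even if its output is randomized.
\end{theorem}

For fixed $\beta,\Delta,\zeta>0$, condition \eqref{eq:range} holds for all small enough $\eps$.

\begin{proof}
Constants may now depend on $a$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$, with $|\varphi|,|\varphi'|,|\varphi''|\le1$ and $I=\int\varphi>0$. Cut each window into $n$ equal cells. Let $\varphi_{ij}(\tau)=n^{-1}\varphi(n(\tau-i)-j)$ for $0\le j<n$, and $\varphi_i(\tau)=\varphi(\tau-i)$, both extended with period $d$. We build three families of instances from Lemma~\ref{lem:hard}, always with $\calL=\calL^h$.

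\medskip\noindent\emph{Family I: randomized queries, no noise.}
Take $k=\nu=n$, $h_{ij}=\theta_{ij}\varphi_{ij}$ with independent uniform signs $\theta_{ij}$, and $f_t=f^h$ for all $t$. Then $M_{ij}=\theta_{ij}I/n^2$. A query reveals at most the sign of the cell containing its $\tau$. If $Q\le dn/2$, at least $dn/2$ signs remain uniform given the transcript. So $\hat y_{ij}M_{ij}\le0$ for at least $dn/4$ pairs in expectation. By Lemma~\ref{lem:hard}(b),
\[
\calL(0)\le Cd/n^3,\qquad\E\|\nabla\calL(\hat\omega)\|^2\ge c/n^3.
\]

\medskip\noindent\emph{Family II: deterministic queries, no noise.}
Take $k=1$ and $\nu=n$, and run the algorithm on $f_t=f^\circ$. If $Q\le dn/2$, the numbers $n_i$ of unvisited cells in the windows satisfy $\sum_in_i\ge dn/2$. Let $h_i$ be the sum of $\varphi_{ij}$ over the unvisited cells of window $i$. Its integral is $M_i=In_i/n^2$, so $I^2d/(4n^2)\le\sum_iM_i^2\le d/n^2$. The algorithm has the same transcript on $f^h$ and on $f^{-h}$. For each $i$, the indicator in Lemma~\ref{lem:hard}(b) equals one for at least one of $h$ and $-h$. So one of these two instances has
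\[
\calL(0)\le Cd/n^2,\qquad\E\|\nabla\calL(\hat\omega)\|^2\ge c/n^2.
\]

\medskip\noindent\emph{Family III: noise.}
Take $k=\nu=1$ and $h_i=\theta_i\varphi_i/n$, with $\theta$ uniform on $\{\pm1\}^d$. Let $\varsigma\ge2/n$ and $\vartheta=1/(n\varsigma)\le1/2$. Given $\theta$, let $\xi_{t,i}\in\{\pm1\}$ be independent with means $\theta_i\vartheta$, and set
\[
f_t=f^\circ-\varsigma\sum_i\xi_{t,i}\,\varphi_i(\tau)\psi(y_i).
\]
These losses are i.i.d.\ with mean $f^h$. They are $C\max\{1,\varsigma\}$-smooth, and $\|\nabla f_t-\nabla f^h\|\le C\varsigma$. A query in window $i$ depends on a single $\xi_{t,i}$, and we may reveal that variable to the algorithm.

Let $Q_i$ count the queries in window $i$, and let $\mathbb P_\theta$ be the law of the transcript and the output. Let $\theta^i$ be $\theta$ with its $i$th sign flipped. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\le\vartheta\log\frac{1+\vartheta}{1-\vartheta}\;\E_\theta Q_i\le4\vartheta^2\,\E_\theta Q_i.
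\]
By the inequalities of Pinsker and Jensen, the total variation distance between these laws is at most $\sqrt{2\vartheta^2Q/d}$ on average over $\theta$ and $i$. If $Q\le dn^2\varsigma^2/8$, this is at most $1/2$. Then $\hat y_i\theta_i\le0$ with average probability at least $1/4$, and Lemma~\ref{lem:hard}(b) gives
\[
\calL(0)\le Cd/n^2,\qquad\E\|\nabla\calL(\hat\omega)\|^2\ge c/n^2.
\]

\medskip\noindent\emph{Rescaling.}
Put $\delta=n^{-3/2}$ in Family I and $\delta=1/n$ in the other two. Put $\varsigma=0$ in Families I and II, and $\varsigma=s/\zeta$ in Family III. For a constant $C_1$, every instance has smoothness at most $C_1\max\{1,\varsigma\}$, bias at most $C_1$, noise at most $C_1\varsigma$, and gap at most $C_1d\delta^2$. Within the query budget of each family, some instance has $\E\|\nabla\calL(\hat\omega)\|^2>\delta^2/C_1^2$.

Replace every function $F$ by $\omega\mapsto(A^2/\Gamma)F(\Gamma\omega/A)$, where $A=\zeta/C_1$ and $\Gamma=\beta/(C_1\max\{1,\varsigma\})$. This multiplies gradients by $A$ and smoothness constants by $\Gamma$, and it preserves \eqref{eq:two}. The smoothness, bias and noise are now at most $\beta$, $\zeta$ and $s$.

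Write $H=\beta\Delta/\eps^2$. Let $n$ be the largest integer with $\delta\ge C_1^2\eps/\zeta$, so that the rescaled error exceeds $\eps^2$. By \eqref{eq:range}, $\zeta/\eps$ is large. Hence $n$ is of order $(\zeta/\eps)^{2/3}$ in Family I and of order $\zeta/\eps$ in the others, and in all cases $n^4\ge cH$. The rescaled gap is at most $Cd\eps^2\max\{1,\varsigma\}/\beta$. Choose
\[
d=\big\lfloor c'H/\max\{1,\varsigma\}\big\rfloor,
\]
with $c'$ small enough that the gap is at most $\Delta$ and $d\le n^4/K^8$.

For large $C_a$ we have $d\ge6^4$ in Families I and II. They give $Q\ge cH(\zeta/\eps)^{2/3}$ in general, and $Q\ge cH\zeta/\eps$ for deterministic queries. Family III needs $\varsigma\ge2/n$ and $d\ge6^4$. These hold if $s\ge C_2\eps$ and $H\ge C_2\max\{1,s/\zeta\}$, for a constant $C_2\ge8$. It then gives
\[
Q\ge c\,\frac{H}{\max\{1,s/\zeta\}}\cdot\frac{s^2}{\eps^2}=c\,\frac{\beta\Delta\,s\min\{s,\zeta\}}{\eps^4}.
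\]

\medskip\noindent\emph{The remaining cases.}
If $s<C_2\eps$, the first and third terms of \eqref{eq:Qstar} are $O(H)$, so Family I suffices. Otherwise, consider the scalar losses $f_t(\omega)=\frac\beta2\omega^2-s\xi_t\omega$ and $\calL=\E f_t$, where the $\xi_t\in\{\pm1\}$ are i.i.d.\ with mean $4\theta\eps/s$ for an unknown sign $\theta$. There is no bias, the noise is at most $s$, and the gap is $8\eps^2/\beta\le\Delta$. If $Q\le s^2/(128\eps^2)$, the testing argument above with $d=1$ shows that $\theta\hat\omega\le0$ with average probability at least $1/4$. On that event $|\calL'(\hat\omega)|\ge4\eps$, so the algorithm fails. Hence $Q\ge cs^2/\eps^2$. This gives the third term of \eqref{eq:Qstar}, and it also gives the first when $H<C_2\max\{1,s/\zeta\}$.
\end{proof}

These instances fit the pairwise model. Give each user two blocks, each with one preferred and one non-preferred item. Let the two pairs inside the blocks carry the losses $f_t$ and $f_{t+1}$, and let the two straddling pairs carry the $3\beta$-smooth loss $2\calL-\E f_t$. The expected ranking loss is then exactly $\calL$.

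\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method&Reference&Block gradients, divided by $\beta\Delta/\eps^2$\\
\midrule
$\SO_b$&\cite{B22,Demidovich}&$s^2/\eps^2+\zeta^2/\eps^2$\\
$\SO_b$&Theorem~\ref{thm:b}&$s^2/\eps^2+\zeta/\eps$\\
$\SO_r$&Theorem~\ref{thm:r}&$s^2/\eps^2+(\zeta/\eps)^{2/3}$\\
$\SO_v$, for $s>\zeta$&Theorem~\ref{thm:v}&$s\zeta/\eps^2+s^2/(\beta\Delta)$\\
\midrule
Lower bound&Theorem~\ref{thm:lower}&$s\min\{s,\zeta\}/\eps^2+(\zeta/\eps)^{2/3}+s^2/(\beta\Delta)$\\
Lower bound, deterministic queries&Theorem~\ref{thm:lower}&$\zeta/\eps$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\E\|\nabla\calL\|^2\le\eps^2$ in the range \eqref{eq:range}, up to factors depending on the alignment constant. The bound of \cite{B22} has a further dependence on $B/b$.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} collects the results. $\SO_r$ is optimal when $s\le\zeta$, and $\SO_v$ is optimal when $s>\zeta$. For $s\le\zeta$, the original $\SO_b$ is optimal among methods with deterministic queries.

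\section{Conclusion}

We have sharpened the convergence theorem of \cite{B22} and shown that the resulting complexity \eqref{eq:Qstar} is optimal for learning from biased but aligned block gradients. With smooth losses, an aligned bias on its own costs $\eps^{-3}$ gradients for deterministic queries and $\eps^{-8/3}$ for randomized ones. The order $\eps^{-4}$ appears only when bias and noise are both present, and its coefficient is $s\min\{s,\zeta\}$.

The lower bound is a worst-case statement in high dimension. It uses general smooth block losses that are unbounded below, so particular ranking losses may allow faster rates. We also leave open whether the gain of $\SO_v$ can be obtained without Assumption~\ref{ass:2}.

\end{document}
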